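# How Many Derivatives of the Smooth Kernel Estimator of the Hazard Rate Function Are Asymptotically Normal?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The smooth kernel estimator of a hazard rate function is differentiated $r$ times, where $r$ may grow with the sample size $n$. The reliability function is assumed analytic near a point of positive density, and the bandwidth $h$ undersmooths and satisfies $nh\ge n^\delta$ for some $\delta>0$. For every symmetric stable kernel, we determine the ranges $0\le r\le R_n$ on which the usual normal approximation holds uniformly. The condition is $R_n-\log_2(n\log n/h)\to-\infty$ for the normal kernel and $R_n=o(n^2h^2)$ for the Cauchy kernel. For the normal kernel and larger $r=O(\log n)$, the limit law passes successively through the Wiener chaoses of all orders, and the main part of the mean-square error is found. A kernel is also constructed for which the normal approximation holds uniformly over all orders.**

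## I. Introduction

The local reliability of a nonrestorable element is described by its hazard rate function
$$\lambda(x)=f(x)/s(x)=-(\log s(x))',$$
where $s$ is the reliability function and $f=-s'$. Fuks and Koshkin [1] estimate the triplet $\{\lambda,\lambda',\lambda''\}$ by substituting a smooth estimator of $s$ into this formula and differentiating. Their three estimators are increasingly complicated rational functions of kernel sums, yet all obey the same limit theorem, in which only the highest derivative of the density estimator matters. We ask how far the triplet can be continued before this theorem fails.

Under the conditions of Section II, we find three different answers.

1. For stable kernels of index $1<\alpha\le2$, including the normal kernel, the theorem holds for a logarithmic number of derivatives. This number is found to within a bounded term. Beyond it the quadratic term of the expansion dominates, then the cubic term, and so on (Theorems 3 and 4).
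2. For stable kernels of index $\alpha\le1$, it holds for polynomially many derivatives. At the boundary the limit is a Poisson shot noise (Theorems 1 and 4).
3. For a suitable kernel with lacunary spectrum, it holds for all derivatives (Theorem 2).

These results concern the law of the error and the validity of interval estimators. They do not assert consistency: for the bandwidths considered, the standard error tends to infinity whenever $r$ does.

## II. Construction of Estimators

Let $X_1,\dots,X_n>0$ be independent failure times with reliability function $s$. For a smooth symmetric density $p$ and a bandwidth $h=h_n$, put
$$K(u)=\int_u^\infty p(t)\,dt,\qquad s_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \lambda_n^{(r)}=-(\log s_n)^{(r+1)}.$$
For $r=0,1,2$ these are estimators (4)–(6) of [1]. Denote
$$L(j)=\int (K^{(j)})^2,\qquad \sigma_{n,r}^2=\frac{\lambda(x)L(r+1)}{s(x)\,nh^{2r+1}},\qquad T_{n,r}=\frac{\lambda_n^{(r)}(x)-\lambda^{(r)}(x)}{\sigma_{n,r}}.$$
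Let $\Delta_{n,r}$ be the Kolmogorov distance between the law of $T_{n,r}$ and $\mathcal N\{0,1\}$.

The *stable kernel* $p_\alpha$, $0<\alpha\le2$, has Fourier transform $\exp(-|\omega|^\alpha/\alpha)$. Thus $p_2$ is normal and $p_1$ is Cauchy. The *lacunary kernel* is
$$p_*(u)=\varphi(u)\Big(1+\sum_{l\ge1}2^{-l^2}\cos(4^lu)\Big),$$
where $\varphi$ is an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. It is a probability density with only isolated zeros, so its $K$ is strictly decreasing.

Two conditions are assumed throughout:

(A) $x>0$ is fixed, $s$ is real analytic near $x$, and $f(x)>0$;

(B) $n^{-1+\delta}\le h\le n^{-\delta}$ for some $\delta>0$.

For bounded $r$ we also need the undersmoothing condition

(U) $nh^{1+2\alpha}\to0$, where $\alpha=2$ is taken for $p_*$.

Kernel estimation of the hazard rate goes back to Watson and Leadbetter [2]. Derivatives of fixed order are treated in [3] for densities and in [1], [4], [5] for hazard rates. In particular, Theorem 1 of [1] gives $\Delta_{n,r}\to0$ for $r\le2$. We know of no earlier limit theorem for these estimators with growing $r$.

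We borrow three ideas. High derivatives of many smooth functions resemble a cosine; see Berry [6] and, for a random entire function, Pemantle and Subramanian [7]. Polynomials in empirical sums converge to multiple Wiener integrals [8]. The convolution inequality and the weighted norm of Section IV follow Chover, Ney and Wainger [9].

## III. Expansion of Estimators

Below, $f$ and $s$ without an argument are the values at $x$. The letters $c,C$ denote positive constants independent of $n$ and of the order of differentiation, and $n$ is large. Put
$$m=r+1,\qquad \gamma=1-\frac1\alpha,\qquad \kappa=\frac12+\frac1\alpha,\qquad \varepsilon=\frac1s\sqrt{\frac{hf}{n}},$$
$$b_j=\frac{\sqrt{L(j)}}{j!},\qquad g_j=\frac{K^{(j)}}{\sqrt{L(j)}},\qquad w_j=j^{1/2-1/\alpha}.$$
For $p_*$ we take $w_j=1$. For $p_\alpha$, the Plancherel formula gives
$$L(t)=\frac{(\alpha/2)^{(2t-1)/\alpha}}{\pi\alpha}\,\Gamma\Big(\frac{2t-1}{\alpha}\Big),\qquad \int g_jg_l=\cos\frac{\pi(j-l)}2\cdot\frac{L(\frac{j+l}2)}{\sqrt{L(j)L(l)}}. \tag{1}$$
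The first formula defines $L(t)$ and $b_t=\sqrt{L(t)}/\Gamma(t+1)$ for all real $t\ge1$.

**Lemma 1.** *For the kernel $p_\alpha$,*
$$b_t^2\sim\frac{(e/t)^{2\gamma t}\,t^{-1-\kappa}}{2\pi\sqrt{\pi\alpha}},\qquad t\to\infty, \tag{2}$$
$$|u|^q|g_j(u)|\le C_q\,j^{\gamma q}w_j^{-1/2}\quad(j>q\ge0),\qquad |g_j(u)|\le C_j|u|^{-j-\alpha}. \tag{3}$$
*For the kernel $p_*$ and all $j\ge1$, $q\ge0$,*
$$b_j\asymp 2^{(j-1)^2}/j!,\qquad |g_j(u)|\le C_q(1+|u|)^{-q}. \tag{4}$$

**Proof.** Stirling's formula gives $L(t)\sim(\pi\alpha)^{-1/2}(t/e)^{2t/\alpha}t^{-\kappa}$, and hence (2). Integrating the Fourier integral by parts $q$ times, we obtain
$$|u^qK^{(j)}(u)|\le C_q\int_0^\infty(j+\omega^\alpha)^q\omega^{j-1-q}e^{-\omega^\alpha/\alpha}d\omega\le C_q\,j^{\gamma q-1/2}(j/e)^{j/\alpha}.$$
This is the first bound in (3).

For the second, let $u>0$ and rotate the integral
$$p^{(j-1)}(u)=\frac1\pi\operatorname{Re}\int_0^\infty(\mathrm i\omega)^{j-1}e^{\mathrm i\omega u}e^{-\omega^\alpha/\alpha}d\omega$$
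to the ray $\arg\omega=\pi/8$. Replacing the last factor by $1$ makes the integral purely imaginary and changes it by $O(u^{-j-\alpha})$.

For $p_*$, the spectral condition gives $|\varphi^{(a)}(u)|\le C_q2^a(1+|u|)^{-q}$. By the Leibniz formula,
$$(1+|u|)^q|p_*^{(d)}(u)|\le C_q2^{d^2}\sum_{l\ge0}2^{-(l-d)^2}(1+2\cdot4^{-l})^d\le C_q2^{d^2},$$
as is seen by splitting the sum at $l=d/2$. The terms of $p_*$ have disjoint spectra, so the term $l=d$ gives $\|p_*^{(d)}\|_2\ge c2^{-d^2}(4^d-1)^d\ge c2^{d^2}$. This proves (4). ∎

**Definition.** *A sequence $r=r_n$ is admissible if:*

1) *either $r\to\infty$, or $r$ is constant and (U) holds;*
2) *$r=O(\log n)$ for $p_\alpha$ with $\alpha>1$, and $\liminf nhw_m>0$ for $p_\alpha$ with $\alpha\le1$.*

For $p_*$ there is no growth restriction. For an admissible sequence, Lemma 1 gives
$$L(j)\le CL(j+1),\qquad b_j\le\rho\, b_{j+1}\quad(j<m),\qquad\text{where }\rho=C\log n. \tag{5}$$

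Fix an integer $q\ge1+6/\delta$, with $q\ge m$ if $m$ is constant. Put $U_i=(x-X_i)/h$ and
$$\xi_j=\frac1{\sqrt{nhf}}\sum_{i=1}^n\big(g_j(U_i)-I(j\le q)\,\mathbf Eg_j(U_1)\big).$$

**Lemma 2.** *Let $r$ be admissible. Then*
$$\mathbf Es_n^{(j)}(x)=s^{(j)}(x)+O(h^\alpha),\qquad 0\le j\le q, \tag{6}$$
*and, uniformly in $1\le j,l\le m$,*
$$\mathbf E\xi_j=o(1),\qquad \mathbf E\xi_j\xi_l=\int g_jg_l+o(1),\qquad \mathbf P(|\xi_j|>t)\le Ce^{-ct}. \tag{7}$$
*If $nhw_m\to\infty$, then any fixed number of the $\xi_j$, with indices $j\le m$ depending on $n$ and with convergent covariances, are jointly asymptotically normal.*

**Proof.** Let $\chi$ be a smooth cutoff, equal to $1$ near $x$ and supported where $s$ is analytic. In the formula $\mathbf Es_n(y)=\int s(y-hu)p(u)du$, split the function $s$ into $\chi s$ and $(1-\chi)s$, and differentiate $j$ times at $y=x$. By symmetry of $p$, the first part gives $s^{(j)}(x)+O(\int\min(1,h^2u^2)p(u)du)$. The second is $O(h^{-j}\int_{|u|>c/h}|p^{(j)}|)$. Both errors are $O(h^\alpha)$, which proves (6).

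By Lemma 1 and the choice of $q$, for $|u|\ge h^{-1/2}$ we have
$$|g_j(u)|\le C/|u|\quad(j\le q),\qquad |g_j(u)|\le Cn^{-2}/|u|\quad(q<j\le m).$$
The density of $U_1$ is $h(f+O(\sqrt h))$ on $|u|\le h^{-1/2}$ and is $O(h)$ on $|u|\le c/h$. Outside the latter interval $g_j^2=O(h^2)$. Consequently,
$$\mathbf E\Psi(U_1)=hf\int\Psi+O(h^{3/2})\qquad\text{whenever }|\Psi|\le C(g_j^2+g_l^2). \tag{8}$$

For $j\le q$, relation (6) gives $\mathbf Eg_j(U_1)=O(h)$. For $j>q$, integration by parts gives
$$\mathbf Eg_j(U_1)=\frac{h^q}{\sqrt{L(j)}}\int K^{(j-q)}\Big(\frac{x-y}h\Big)(\chi f)^{(q)}(y)\,dy+O(n^{-2}),$$
which is $O(n^{-2})$ by (5) and the Cauchy–Schwarz inequality. The first two relations in (7) follow.

The summands of $\xi_j$ are bounded by $C(nhw_m)^{-1/2}$. The remaining assertions therefore follow from Bernstein's inequality and Lindeberg's theorem. ∎

Write $[u^m]F$ for the coefficient of $u^m$ in a formal power series $F$. Put
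$$\Xi(u)=\sum_{j\ge1}b_j\xi_ju^j,\qquad Q_k=[u^m]\,\Xi^k,\qquad B_k(m)=[u^m]\Big(\sum_{j\ge1}b_ju^j\Big)^k.$$
With $\ell=\log^3n$, introduce the events
$$\mathcal E_0=\{|s_n(x)-\mathbf Es_n(x)|\le\ell/\sqrt n\},\qquad \mathcal E=\mathcal E_0\cap\{\max_{j\le m}|\xi_j|\le\ell\}.$$
Hoeffding's inequality gives $\mathbf P(\mathcal E_0^c)\le2e^{-2\ell^2}$. For stable kernels, admissibility implies $m=O(n^2)$, so $\mathbf P(\mathcal E^c)\le Ce^{-c\ell}$ by (7).

**Lemma 3.** *Let $r$ be admissible. Uniformly on $\mathcal E_0$,*
$$T_{n,r}=\sum_{k=1}^m\frac{(-1)^k\varepsilon^{k-1}}{k\,b_m}\,[u^m](\Xi^kG^k)+o(1), \tag{9}$$
*where the random series $G=\sum G_lu^l$ satisfies $|G_0-1|\le n^{-c}$ and $|G_l|\le(Ch)^l$ for $l\ge1$. For stable kernels, on $\mathcal E$,*
$$|Q_k|\le\ell^kB_k(m),\qquad \big|[u^m](\Xi^kG^k)-Q_k\big|\le n^{-c}(2\ell)^kB_k(m),\qquad k\le m. \tag{10}$$

**Proof.** The formal Taylor series of $s_n(x+hu)$ is $S=D+s\varepsilon\Xi$, where
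$$D(u)=s_n(x)+\sum_{j=1}^q\mathbf Es_n^{(j)}(x)\frac{(hu)^j}{j!}.$$
Put $G=s/D$, so that $\log S=\log D+\log(1+\varepsilon\Xi G)$. Since $\sigma_{n,r}=m!\,h^{-m}\varepsilon b_m$, formula (9) holds with the exact remainder
$$(\varepsilon b_m)^{-1}[u^m]\big(\log s(x+hu)-\log D(u)\big).$$

On $\mathcal E_0$, both logarithms and $G$ are holomorphic and bounded in a disc $|u|\le c/h$. Cauchy's inequalities and (6) give the bounds on $G_l$. By (5), the remainder is at most $Cn(Ch\rho)^m$, which tends to zero if $m\to\infty$. If $m$ is constant, the remainder is $O(\varepsilon^{-1}h^m(\ell/\sqrt n+h^\alpha))$ by (6), and this is $o(1)$ by (U).

The first bound in (10) is immediate. For the second, use the submultiplicative norm $\|F\|_\rho=\sum|F_l|\rho^l$. After decreasing $c$ we have $\|G-1\|_\rho\le n^{-c}$, so $\|G^k-1\|_\rho\le2^kn^{-c}$. Increasing the first index in each product and using (5), we also get $B_k(m-l)\le\rho^lB_k(m)$. Together these inequalities give (10). ∎

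For constant $r$, Lemma 3 gives $T_{n,r}=-\xi_m+o_{\mathbf P}(1)$, which recovers the classical normal limit.

## IV. Asymptotic Normality

We begin with the kernels for which the linear term of (9) dominates. Let $J_0$ be the Bessel function of order zero, and put $c_\alpha=(4/(\pi\alpha))^{1/4}$.

**Theorem 1.** *Assume (A), (B), and that:*

1) *$p=p_\alpha$ with $0<\alpha\le1$;*
2) *$r\to\infty$;*
3) *$\mu_n=nhf(x)\,m^{1/2-1/\alpha}\to\mu\in(0,\infty]$.*

*If $\mu=\infty$, then $T_{n,r}\Longrightarrow\mathcal N\{0,1\}$. If $\mu<\infty$, then $T_{n,r}$ converges to the non-normal law with characteristic function*
$$\exp\Big\{\mu\int_{-\infty}^{\infty}\Big[J_0\big(z\,c_\alpha\mu^{-1/2}e^{-t^2/(2\alpha)}\big)-1\Big]dt\Big\}. \tag{11}$$

**Proof.** Here $\gamma\le0$ and $a=(1+\kappa)/2>1$. We have $l^l(j-l)^{j-l}\le j^j$ and $\sum_{0<l<j}l^{-a}(j-l)^{-a}\le Cj^{-a}$. Hence (2) gives $B_2(j)\le Cb_j$ for all $j$, and by induction $B_k(m)\le C^kb_m$. By Lemma 3, on $\mathcal E$,
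$$|T_{n,r}+\xi_m|\le o(1)+\sum_{k\ge2}\varepsilon^{k-1}(C\ell)^k=o(1).$$
Lemma 2 now settles the case $\mu=\infty$.

Let $\mu<\infty$. Substitute $\omega=m^{1/\alpha}(1+y/\sqrt m)$ in $\omega^{m-1}e^{-\omega^\alpha/\alpha}I(\omega>0)$, and divide by the value at $y=0$. The result tends to $e^{-\alpha y^2/2}$ pointwise. Its squared $L^2$ norm tends to $\sqrt{\pi/\alpha}$ by the asymptotics of $L(m)$, so the convergence holds in $L^2$. By the Plancherel formula,
$$\tilde g(t):=\sqrt{w_m}\,g_m(w_mt)=-c_\alpha e^{-t^2/(2\alpha)}\cos(\sqrt m\,t+\pi r/2)+o(1)\quad\text{in }L^2. \tag{12}$$

Put $\psi(y)=e^{\mathrm iy}-1-\mathrm iy$. Since $|\psi(y)|\le y^2/2$, relations (7) and (8) give
$$\mathbf Ee^{-\mathrm iz\xi_m}=\exp\Big\{\mu_n\int\psi\big(-z\mu_n^{-1/2}\tilde g(t)\big)dt+o(1)\Big\}.$$
The inequality $|\psi(y)-\psi(y')|\le|y-y'|(|y|+|y'|)$ allows us to drop the error term in (12). Averaging over the rapidly oscillating phase then yields (11).

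This law has mean zero and variance one. It is not normal, because $J_0(y)-1>-y^2/4$ for $y\ne0$. ∎

Normality fails here because $K^{(m)}$ concentrates on an interval of length about $w_m$, and so eventually sees only a bounded number of observations. By (4), the lacunary kernel does not concentrate in this way.

**Theorem 2.** *Assume (A), (B), and that:*

1) *$p=p_*$;*
2) *$nh^5\to0$.*

*Then $\sup_{r\ge0}\Delta_{n,r}\to0$.*

**Proof.** Passing to subsequences, it suffices to treat an admissible sequence $r_n$. Put $b_0=1$. By (4),
$$b_lb_{j-l}/b_j\le C\binom jl4^{-l(j-l)},\qquad\text{so that}\qquad \sum_{l=0}^jb_lb_{j-l}\le Cb_j.$$
Thus the norm $\|F\|=\sup_j|F_j|/b_j$ satisfies $\|F\tilde F\|\le C\|F\|\|\tilde F\|$.

Since $\inf b_j>0$, Lemma 3 gives $\|G-1\|=o_{\mathbf P}(1)$. By (4),
$$\|\varepsilon\Xi\|\le Ch+\frac Cn\sum_{i=1}^n(1+|U_i|)^{-2}=O_{\mathbf P}(h).$$
Therefore the series $H=G\sum_{k\ge1}(-\varepsilon\Xi G)^{k-1}/k-1$ has $\|H\|=o_{\mathbf P}(1)$. Formula (9) reads
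$$T_{n,r}=-\xi_m-b_m^{-1}[u^m](\Xi H)+o_{\mathbf P}(1).$$
The middle term is at most $\|H\|\sum_{j=1}^m|\xi_j|b_jb_{m-j}/b_m$ in absolute value, and this sum has bounded expectation by (7). Lemma 2 completes the proof. ∎

## V. Mean-Square Error and Limit Laws

In this section $p=p_\alpha$ with $1<\alpha\le2$, so $\gamma>0$. Let $Z(t)$ be a complex process whose real and imaginary parts are independent centered Gaussian processes with covariance $\exp(-(t-t')^2/(4\alpha))$. Put $W_1=Z(0)$ and
$$W_k=\int_{t_1+\dots+t_k=0}\ \prod_{a=1}^ke^{-\gamma t_a^2/2}Z(t_a)\,dt_1\cdots dt_{k-1},\qquad k\ge2.$$

Since $\mathbf EZ(t)Z(t')=0$, the products are Wick products, and $W_k$ belongs to the $k$th Wiener chaos. Its law is invariant under rotations of the complex plane. Wick's formula gives
$$\mathbf E|W_k|^2=2^kk!\iint e^{-\gamma(|t|^2+|t'|^2)/2-|t-t'|^2/(4\alpha)}=2^k(k-1)!\,(2\pi/\sqrt\gamma)^{k-1}.$$
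Both integrals are over the hyperplane with the measure $dt_1\cdots dt_{k-1}$, which is $k^{-1/2}$ times the Euclidean one.

Let $Y_1,Y_2,\dots$ be *independent* variables, with $Y_k$ distributed as
$$\operatorname{Re}W_k\Big/\sqrt{(k-1)!\,(4\pi/\sqrt\gamma)^{k-1}}.$$
They are symmetric and have variance one, and $Y_1$ is normal. A nonzero element of a Wiener chaos of order $k\ge2$ has a density and a strictly positive fourth cumulant [10, Sections 2.10 and 5.2]. This applies to $Y_k$ for $k\ge2$.

**Lemma 4.** *Let $m\to\infty$ and $m=O(\log n)$. Put*
$$\beta_k^2=(k-1)!\;b_{m/k}^{2k}\Big(\frac{\pi m}{k\sqrt\gamma}\Big)^{k-1}.$$
*For each fixed $k$, we have $B_k(m)=O(\beta_k)$ and $\mathbf EQ_k^4=O(\beta_k^4)$. For each fixed $k_0$,*
$$(Q_k/\beta_k)_{k\le k_0}\Longrightarrow(Y_k)_{k\le k_0}.$$

**Proof.** We have $Q_1/\beta_1=\xi_m$. For $k\ge2$, put $\nu=m/k$ and $t(j)=(j-\nu)/\sqrt\nu$. Then
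$$\frac{Q_k}{b_\nu^k\,\nu^{(k-1)/2}}=\nu^{-(k-1)/2}\sum_{j_1+\dots+j_k=m}\Omega(\mathbf j)\,\xi_{j_1}\cdots\xi_{j_k},\qquad \Omega(\mathbf j)=\prod_a\frac{b_{j_a}}{b_\nu}. \tag{13}$$

*The weights.* Write $t_a=t(j_a)$ and $\phi(y)=y\log y-y+1$. By (2),
$$\Omega(\mathbf j)\asymp\exp\Big(-\gamma\nu\sum_a\phi(j_a/\nu)\Big)\prod_a(\nu/j_a)^{(1+\kappa)/2},$$
and the ratio of the two sides tends to one uniformly for bounded $t$. On $(0,k]$ we have $\phi(y)\ge(y-1)^2/(2k)$. Also $\nu/j_a\le4(1+t_a^2)$.

Hence $\Omega\le C_ke^{-c_k|t|^2}$, and $\Omega-e^{-\gamma|t|^2/2}\to0$ uniformly for bounded $t$. This proves the bound on $B_k(m)$. All moments of the $\xi_j$ are bounded by (7), so the bound on $\mathbf EQ_k^4$ follows too. For the same reason, the part of (13) with $\max|t_a|>M$ is small in $L^1$ for large $M$, uniformly in $n$.

*The covariances.* Since $(\log L)''(t)\sim2/(\alpha t)$, formulas (1) and (7) give, uniformly for bounded $t(j)$ and $t(l)$,
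$$\mathbf E\xi_j\xi_l=\cos\frac{\pi(j-l)}2\;e^{-(t(j)-t(l))^2/(4\alpha)}+o(1).$$
Define $\zeta_j=\mathrm i^{-j}(\xi_j-\mathrm i\xi_{j+1})$. Then $\xi_j=\operatorname{Re}(\mathrm i^j\zeta_j)$, and
$$\mathbf E\zeta_j\bar\zeta_l=2e^{-(t(j)-t(l))^2/(4\alpha)}+o(1),\qquad \mathbf E\zeta_j\zeta_l=o(1).$$
In the limit these are the covariances of $Z$.

If $j=m/k+O(\sqrt m)$ and $l=m/k'+O(\sqrt m)$ with $k\ne k'$, the last factor in (1) is at most $e^{-cm}$. So the variables belonging to different $k$, including $k=1$, are asymptotically uncorrelated.

*Passage to the limit.* Divide $[-M,M]$ into cells of length $\tau$. In the truncated sum (13), write $\xi_j=\operatorname{Re}(\mathrm i^j\zeta_j)$ and replace $\zeta_j$ by its value at the first index of the same cell. Each factor changes by $O(\tau)+o(1)$ in $L^2$, so the sum changes by $O(\tau)+o(1)$ in $L^1$. The result is a polynomial in a fixed number of variables. By Lemma 2 these variables converge jointly to values of $Z$, with independent copies for different $k$.

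Expand the product of real parts into $2^k$ terms, indexed by the set $A$ of unconjugated factors. For each choice of cells, the coefficient of such a term is a Riemann sum of $\Omega$ with the extra factor
$$2^{-k}\,\mathrm i^{-m}(-1)^{\sum_{a\in A}j_a}.$$
If there are $a\in A$ and $a'\notin A$, the shift $(j_a,j_{a'})\mapsto(j_a+1,j_{a'}-1)$ reverses this sign. It moves $t$ by only $O(\nu^{-1/2})$, so the Riemann sum tends to zero.

Only the empty and the full set $A$ remain. Take a subsequence on which $m$ is constant modulo $4$, and let $n\to\infty$, $\tau\to0$, $M\to\infty$ in this order. We find that (13) converges to $2^{1-k}\operatorname{Re}(\mathrm i^mW_k)$, jointly in $k$ and with independent limits. Rotation invariance removes the factor $\mathrm i^m$. ∎

In [1] the mean-square error is computed after the estimator is replaced by a bounded piecewise-smooth approximation. The next theorem treats the plug-in estimator itself. Put
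$$v_k=(k-1)!\;k^{2\gamma m+\kappa k-1}\left(\frac{\lambda(x)\,h}{2\sqrt{\pi(\alpha-1)}\;s(x)\,n\,m^\kappa}\right)^{k-1},\qquad V=\sum_{k=1}^mv_k.$$
Note that $v_1=1$. Put also $\theta_0=0$ and $\theta_k=1/\big(2\gamma\log(1+1/k)\big)$.

**Theorem 3.** *Assume (A), (B), and that:*

1) *$p=p_\alpha$ with $1<\alpha\le2$;*
2) *$r\to\infty$ and $r=O(\log n)$.*

*Then*
$$\mathbf E\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]^2\sim\sigma_{n,r}^2V. \tag{14}$$
*If $v_k/V\to d_k$ for every $k$, then only finitely many $d_k$ are nonzero, their sum is one, and*
$$T_{n,r}/\sqrt V\Longrightarrow\sum_k\sqrt{d_k}\,Y_k. \tag{15}$$
*In particular, if $r/\log(n/h)\to\theta\in(\theta_{k-1},\theta_k)$, then $T_{n,r}/\sqrt{v_k}\Longrightarrow Y_k$.*

**Proof.** By (2), $b_j\le C(e/j)^{\gamma j}$. The function $j\log j$ is convex, and $B_k(m)$ has at most $m^{k-1}$ terms. Hence
$$B_k(m)/b_m\le(Cm)^{k+2}k^{\gamma m},\qquad k\le m.$$
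Here $k^{\gamma m}\le n^{C\log k}$, while $\varepsilon\le n^{-1/2}$. So there is a fixed $k_0$ such that
$$\varepsilon^{k-1}(2\ell)^kB_k(m)/b_m\le n^{-k/4},\qquad v_k\le n^{-k/4},\qquad k_0<k\le m. \tag{16}$$

For fixed $k$, substitution of (2) gives $\varepsilon^{k-1}\beta_k/(kb_m)\sim\sqrt{v_k}$. Since $B_k(m)=O(\beta_k)$, Lemma 3 and (16) show that, uniformly on $\mathcal E$,
$$\frac{T_{n,r}}{\sqrt V}=\sum_{k\le k_0}(-1)^k(1+o(1))\sqrt{\frac{v_k}V}\;\frac{Q_k}{\beta_k}+o(1).$$
Lemma 4 and the symmetry of the $Y_k$ now give (15). The fourth moments of $Q_k/\beta_k$ are bounded. Passing to subsequences on which the ratios $v_k/V$ converge, we conclude that $\mathbf E[T_{n,r}^2I(\mathcal E)]/V\to1$.

It remains to bound $T_{n,r}$ outside $\mathcal E$. We claim that
$$|K^{(j)}(u)|/j!\le n^{Cj}K(u),\qquad u\le x/h,\quad j\ge1.$$
The left side is bounded by a constant, by (2) and (3). For $\alpha<2$ the claim follows from the tail bound $K(x/h)\ge ch^\alpha$ for stable laws. For $\alpha=2$ it is clear when $u\le0$. When $u>0$, use $p(u)\le(1+u)K(u)$ and the bound $j!(1+u)^{j-1}$ for the Hermite polynomial of degree $j-1$.

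Since all $U_i\le x/h$, the coefficients of the series $S$ in Lemma 3 satisfy $|S_j|\le n^{Cj}S_0$. Thus $|[u^m]\log S|\le2^mn^{Cm}$, and $|T_{n,r}|\le\exp(C\log^2n)$ for every sample. As $\mathbf P(\mathcal E^c)\le C\exp(-c\log^3n)$, relation (14) follows.

Finally, if $r/\log(n/h)\to\theta$, then $\log(v_{j+1}/v_j)/\log(n/h)\to\theta/\theta_j-1$ for each $j$. For $\theta\in(\theta_{k-1},\theta_k)$ this gives $d_k=1$. ∎

For the normal kernel the transitions occur at $\theta_k=1/\log(1+1/k)$, that is, near $1.44,\ 2.47,\ 3.48,\dots$

If $d_1<1$, the limit in (15) has a positive fourth cumulant. By the convergence of types theorem, no other deterministic centering and scaling can then give a nondegenerate normal limit. The linear statistic $\xi_m$ remains asymptotically normal throughout this range, so the failure comes from differentiating the smooth denominator $s_n$.

## VI. Interval Estimator

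We can now answer the question of the title. For $\alpha>1$, put
$$r_n^*=\frac{\alpha}{2(\alpha-1)}\,\log_2\frac{n(\log n)^{\kappa}}{h}.$$
For the normal kernel, $r_n^*=\log_2(n\log n/h)$.

**Theorem 4.** *Assume (A), (B), (U), and let $p=p_\alpha$. For a sequence of nonnegative integers $R_n$, the relation*
$$\max_{0\le r\le R_n}\Delta_{n,r}\to0$$
*holds if and only if:*

1) *$R_n=o\big((nh)^{2\alpha/(2-\alpha)}\big)$, in the case $0<\alpha\le1$;*
2) *$R_n-r_n^*\to-\infty$, in the case $1<\alpha\le2$.*

**Proof.** Every sequence $r\le R_n$ has a subsequence that is constant or tends to infinity. Constant orders were treated after Lemma 3, so for sufficiency we may assume $r\to\infty$.

Let $\alpha\le1$. Condition 1) implies $\mu_n\to\infty$, and Theorem 1 applies. If the condition fails, then for some $a>0$ the order $r=\lfloor a(nh)^{2\alpha/(2-\alpha)}\rfloor$ is at most $R_n$ along a subsequence. This order has the non-normal limit (11).

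Let $\alpha>1$. The definition of $v_k$ and the inequality $k\le2^{k-1}$ give
$$v_2\asymp4^{\gamma(r-r_n^*)}\Big(\frac{\log n}{m}\Big)^\kappa,\qquad v_k\le C_kv_2^{k-1}. \tag{17}$$
Under condition 2) we have $v_2\to0$, as is seen by considering $r\le r_n^*/2$ and $r>r_n^*/2$ separately. By (16) and (17), $V\to1$, and (15) gives the standard normal limit.

If condition 2) fails, then for some $C$ the order $r=\lfloor r_n^*-C\rfloor$ is at most $R_n$ along a subsequence. For this order $v_2\asymp1$ and $V\asymp1$. By (15), a further subsequence of $T_{n,r}$ converges to a law with positive fourth cumulant. ∎

Let $\hat\sigma_{n,r}$ be obtained from $\sigma_{n,r}$ by substituting $\lambda_n(x)/s_n(x)$ for $\lambda(x)/s(x)$. The ratio $\hat\sigma_{n,r}/\sigma_{n,r}$ does not depend on $r$ and tends to one in probability. With a normal quantile $z$, consider the interval estimator
$$\lambda_n^{(r)}(x)-z\hat\sigma_{n,r}<\lambda^{(r)}(x)<\lambda_n^{(r)}(x)+z\hat\sigma_{n,r}. \tag{18}$$
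Its coverage probability tends to the nominal level uniformly over the orders allowed by Theorem 4. Under the conditions of Theorem 2, it does so uniformly over all orders.

In contrast, let $p=p_\alpha$ with $\alpha>1$, and let $r=O(\log n)$ and $r-r_n^*\to+\infty$, however slowly. Then $V\to\infty$ by (17), and the limits in (15) have no atoms. Hence the coverage probability of (18) tends to zero.

## VII. Conclusion

Under conditions (A), (B) and (U), we have shown the following.

1. The limit theorem for the triplet $\{\lambda_n,\lambda_n',\lambda_n''\}$ extends to a range of orders that depends strongly on the kernel. The threshold is $\log_2(n\log n/h)+O(1)$ for the normal kernel and has order $(nh)^2$ for the Cauchy kernel. The lacunary kernel has no threshold.

2. For stable kernels of index $\alpha>1$, each Wiener chaos gives the limit law on its own interval of values of $r/\log(n/h)$. For $r\to\infty$ with $r=O(\log n)$, the main part of the mean-square error is given by (14), without regularization of the estimator.

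We have not determined the limit laws when $\alpha>1$ and $r/\log n\to\infty$, or when $\alpha\le1$ and $\mu_n\to0$. Theorem 4 does not require them.

## References

[1] Fuks, I., Koshkin, G.: Smooth Kernel Estimators of the Hazard Rate Function and its First and Second Derivatives. IEEE (2016)

[2] Watson, G.S., Leadbetter, M.R.: Hazard analysis I. Biometrika. 51, 175–184 (1964)

[3] Singh, R.S.: On the exact asymptotic behavior of estimators of a density and its derivatives. Ann. Statist. 9, 2, 453–456 (1981)

[4] Müller, H.-G., Wang, J.-L.: Locally adaptive hazard smoothing. Probab. Theory Related Fields. 85, 523–538 (1990)

[5] Vaal, V.A., Koshkin, G.M.: Nonparametric estimation of the hazard rate function and its derivatives. Russian Physics Journal. 42, 3, 362–366 (1999)

[6] Berry, M.V.: Universal oscillations of high derivatives. Proc. R. Soc. A. 461, 1735–1751 (2005)

[7] Pemantle, R., Subramanian, S.: Zeros of a random analytic function approach perfect spacing under repeated differentiation. arXiv:1409.7956 (2014)

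[8] Dynkin, E.B., Mandelbaum, A.: Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. 11, 739–745 (1983)

[9] Chover, J., Ney, P., Wainger, S.: Functions of probability measures. J. Analyse Math. 26, 255–302 (1973)

[10] Nourdin, I., Peccati, G.: Normal Approximations with Malliavin Calculus. Cambridge Univ. Press (2012)
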